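# Finding Favourite Tuples on Data Streams with Optimally Few Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who cannot state their preferences can usually still say which of two tuples is better. We study how many such comparisons are needed to find, in one pass over $n$ tuples in $\mathbb R^d$, a tuple whose unknown linear utility is within $\epsilon$ of the best. For random-order streams, Zhang, Tatti and Gionis use $O(t\log t\log n)$ comparisons and store $O(t\log n)$ tuples, where $t=\Theta(d\log(2d/\epsilon))$. We reduce both quantities to $O(t\log n/\log\log n)$ under the same assumptions and guarantees. For $d\ge6$ and small $\epsilon$, we prove that this number of comparisons is optimal among algorithms that store polylogarithmically many tuples. If a constant failure probability is acceptable, we remove the dependence on $n$ from both quantities. Finally, we show that no comparable guarantee exists for streams in arbitrary order, which answers a question of Zhang et al.

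## 1 Introduction

Choosing one item from a large catalogue is hard to automate, because the right choice depends on who is choosing. People rarely know how much weight they give to each attribute, but they can pick the better of two items. A system can therefore search by asking for comparisons. Each question costs the user some attention, so the number of questions is the main resource.

We consider a database of $n$ tuples in $\mathbb R^d$ and a user with an unknown linear utility $\mathrm{util}(x)=u^Tx$. The tuples arrive as a stream, only a few can be stored, and only stored tuples can be shown to the user. The goal is a tuple whose utility is within $\epsilon$ of the best. Throughout the paper, logarithms are to base 2 unless marked otherwise, and

$$t=\lceil 4d\ln(48d/\epsilon)\rceil,\qquad \lambda(z)=\frac{\log z}{\log\log z}\ \text{ for } z\ge16,\qquad \lambda(z)=2\ \text{ for } z<16 .$$

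Zhang, Tatti and Gionis [16] solve this problem on random-order streams with $O(t\log t\log n)$ comparisons. They repeatedly sort a sample of $O(t)$ tuples and use it to prune half of what remains. To our knowledge, theirs is the best published bound for streams. It leaves open whether the factor $\log n$ is necessary, whether it must multiply $t$, and whether random order is needed. We address all three questions; see Table 1.

**Table 1.** One-pass algorithms and lower bounds. The lower bounds assume $d\ge 6$ and sufficiently small $\epsilon$.

| Result | Order | Comparisons | Stored tuples | Success probability |
|---|---|---|---|---|
| Zhang et al. [16] | random | $O(t\log t\log n)$ | $O(t\log n)$ | $1-1/n$, output always correct |
| Theorem 1 | random | $O(t\lambda(n))$ | $O(t\lambda(n))$ | $1-1/n$, output always correct |
| Theorem 3 | random | $O(t^2+t\lambda(1/\delta))$ | $O(t\lambda(t/\delta))$ | $1-\delta$ |
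| Theorem 4 | random | $\Omega(t\log_M\min\{n,1/\delta\})$ | $M$ | $1-\delta$ |
| Theorem 5 | arbitrary | $\Omega(tn/M)$ | $M$ | $2/3$ |

The idea behind the improvement is to predict the order of a much larger sample, and to have the user confirm only $O(t)$ comparisons in it. The difficulty is that one wrong prediction can waste all of these comparisons. We arrange the sample so that a few random spot checks expose a poor predictor before it is trusted.

We make four contributions. (*i*) We improve the main theorem of [16] by a factor of $\log t\cdot\log\log n$ in comparisons and $\log\log n$ in memory. (*ii*) We give bounds independent of $n$ when a small probability of error is allowed. (*iii*) We prove a lower bound that matches (*i*) for polylogarithmic memory. (*iv*) We rule out an extension to arbitrary order.

Section 2 defines the problem and Section 3 reviews earlier work. Sections 4 and 5 present the algorithms, Section 6 presents the lower bounds, and Section 7 concludes. Proofs are in the appendices.

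## 2 Problem definition

We use the setting of [16]. The database $D\subseteq\mathbb R^d$ satisfies $\|x\|_2\le1$ for all $x\in D$, and $\|u\|_2=1$. Given two tuples, an oracle reports which has the higher utility. Let $x^*$ be the best tuple and let $c=\mathrm{util}(x^*)$.

**Problem 1 (Interactive regret minimization).** Given $\epsilon\in(0,1]$, use as few comparisons as possible to find an *$\epsilon$-good* tuple, that is, some $x\in D$ with $\mathrm{util}(x^*)-\mathrm{util}(x)\le\epsilon$.

An $\epsilon$-good tuple is an $\epsilon/c$-regret tuple in the terminology of [16], which is the guarantee proved there. Since $c\le1$, our lower bounds also apply to finding an $\epsilon$-regret tuple.

**Assumption 1.** All utilities in $D$ are distinct, and $c\ge0$.

**Definition 1 (Streaming model).** The algorithm knows $n$ and reads each tuple once. The order is uniformly random unless stated otherwise. It may compare and return only tuples that it currently holds, and it cannot recover a discarded tuple. Its *memory* is the largest number of tuples held at one time.

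**Lower bounds.** Nanongkai et al. [13] show that $\Omega(d\log(1/\epsilon))$ comparisons are needed for regret $\epsilon$, even offline. That bound does not grow with $n$ and does not reflect the cost of limited memory.

## 3 Related work

**Interactive regret minimization.** Nanongkai et al. [13] use $O(d\log(d/\epsilon))$ comparisons, but show the user artificial tuples. Jamieson and Nowak [7] and Xie et al. [15] use real tuples, and in general dimension their sublinear bounds hold on average. Liao et al. [10] treat sparse utilities with a richer form of feedback. The closest work is [16]. We keep its architecture of successive filters and its pruning rule, which tests closeness to a cone.

**Active learning and optimization with comparisons.** Inference from sorted samples is due to Kane et al. [8, 9]. Hopkins et al. [6] combine it with sample compression to save memory. Cohen-Addad et al. [4] optimize offline with $O(\kappa\log\kappa\log n)$ comparisons, where $\kappa$ is the *conic dimension*, and also treat approximate optimization. They further propose to compute a certificate for a guessed utility vector, check it with the oracle, and make a cut if the check fails. We use that idea, and our Lemma 6 bounds an approximate form of their dimension. Our additions on the algorithmic side are the splitting and spot checking that make failed guesses cheap, and the construction of certificates on a stream.

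**Other tools.** Predicting with a centroid is the classical centre-of-gravity method, which rests on Grünbaum's inequality [5]; see [1] for a recent use in ranking. The determinant argument in Lemma 6 is standard in linear bandits [14]. Our spot checks adapt online-to-batch conversion [11], and Lemma 10 is a sample-compression argument [3, 12]. Our hard instances hide tuples at geometrically separated scales, as does the lower bound of Kane et al. [9].

## 4 Finding a tuple: no errors

**The filter.** A filter consists of some lists of tuples, some *set-aside* tuples, and some *recorded* pairs. Let $T$ be the set of tuples that are listed or set aside. Let $U$ be the set of vectors $w$ with $\|w\|_2\le1$ such that $w^Tx$ is non-increasing along each list, and $w^Ty\le w^Tx$ for each recorded pair $(y,x)$. The filter *prunes* $x$ if

$$\text{there is } y\in T \text{ such that } w^T(x-y)\le\epsilon\ \text{ for all } w\in U. \tag{1}$$

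Otherwise $x$ is *live*. Every member of $T$ is pruned. A pruned tuple stays pruned when we insert a tuple into a list, set one aside, or record a pair.

**The predictor.** We maintain a convex body $K$, initially the ball of radius 2 about the origin. Let $\hat u$ be its centroid, and call $\hat u^Tx$ the *score* of $x$. A pair $(y,x)$ is a *mistake* if

$$\hat u^Ty\ge\hat u^Tx,\qquad \mathrm{util}(y)<\mathrm{util}(x),\qquad \max_{w\in K}|w^T(x-y)|>\epsilon. \tag{2}$$

To *record* a mistake, we add it to the filter and intersect $K$ with $\{w: w^T(x-y)\ge-\epsilon/(12d)\}$. Only mistakes are ever recorded. By construction $U\subseteq K$. Hence the third condition of (2) holds whenever one of the two tuples is live and the other is in $T$.

**Insertion.** Let $S$ be a list sorted by decreasing utility, and let $x$ be live. The *slot* of $x$ is the position after the longest prefix of $S$ whose scores are all at least the score of $x$. The operation $\mathrm{Insert}(x)$ compares $x$ with the at most two neighbours of its slot. If $x$ belongs there, it is inserted. Otherwise the operation *fails*, and one of the compared pairs is a mistake.

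A *bucket* is the set of live tuples of the current buffer that share a slot. We order live tuples by decreasing score, breaking ties by arrival time. For each bucket, write down its left neighbour in $S$, then its members, then its right neighbour, omitting a missing neighbour. Let $E$ contain every pair $(y,x)$ such that $y$ precedes $x$ in one of these sequences and at least one of the two is in the bucket.

> **Algorithm 1: The framework** (integer parameter $k$)
>
> 1. Read tuples, discarding pruned ones, until the buffer holds $kt$ tuples or the stream ends.
> 2. If the buffer is non-empty, run Algorithm 2 and empty the buffer. If the stream has not ended, go to 1.
> 3. Return the best tuple of $T$, using $|T|-1$ comparisons.

> **Algorithm 2: One round**
>
> Add to the filter a new list $S$ containing one buffer tuple. Let $q=\min\{1,k/t\}$. While the buffer has a live tuple, perform one of the following steps.
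>
> - **Split.** If some bucket has more than $k$ members, call Insert on a uniformly random member of it. If the call fails, record the mistake.
> - **Probe.** Otherwise, with probability $1-q$, compare a uniformly random pair from $E$. Record it if it is a mistake.
> - **Sweep.** With the remaining probability $q$, go through the live tuples in order and call Insert on each one that is still live. If a call fails, set the tuple aside and record nothing. At the $t$-th failure, also record its mistake and *abort* the sweep.

A completed sweep prunes all $kt$ buffer tuples with $O(t)$ comparisons. Splits keep $E$ small, so that a probe is likely to find a mistake whenever a sweep would abort. Our main result is the following.

**Theorem 1.** *Under Assumption 1, there is a one-pass algorithm for streams of at most $n$ tuples with the following properties. Whenever the stream is stopped, it returns a tuple that is $\epsilon$-good among those read. On a random-order stream, with probability at least $1-1/n$, both its number of comparisons and its memory are*

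$$O(t\lambda(n))=O\!\left(d\log\frac{2d}{\epsilon}\cdot\frac{\log n}{\log\log n}\right).$$

*Here $d$ may be taken to be the dimension of the span of $D$, which need not be known.*

Theorem 1 follows from a general trade-off with $k\approx(\log n)^{1/5}$.

**Theorem 2.** *Let $n\ge4$, $10^8\le k\le e^t$, and $R=24\lceil\log_kn\rceil+3\min\{k^4,t\}$. The output of Algorithm 1 is always $\epsilon$-good among the tuples read. On a random-order stream of at most $n$ tuples, with probability at least $1-n^{-2}$, it makes at most $74tR$ comparisons and uses memory $O(tR+kt)$.*

We have not optimized the constants, and we do not analyse running time. We note that (1) can be tested by convex programming. Also, the proofs only need every halfspace containing $\hat u$ to hold a third of the volume of $K$, so the centroid can be replaced by a random-walk estimate [2].

Proofs of Theorems 1 and 2 are in Appendix A.

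## 5 Finding a tuple: small probability of error

Suppose that the algorithm may fail with probability $\delta$. The best tuple is unlikely to be among the first $\delta n/3$ arrivals, so these can be discarded without justification. We use them to build one very selective filter. Let

$$\sigma=\left\lfloor\frac{\delta n}{3(t+1)^2}\right\rfloor,\qquad n'=\left\lceil\frac{18(t+1)^4}{\delta^2}\right\rceil .$$

If $n\le n'$, we apply Theorem 1 with length bound $n'$. Otherwise $\sigma\ge1$ and we run Algorithm 3. Its filter consists of one tentative list $Y$ and the recorded mistakes.

> **Algorithm 3: Learning a filter from a prefix**
>
> 1. Start an *attempt* with $Y$ empty.
> 2. Perform a *stage*. A tuple is *eligible* if it is live and its score is at most that of every member of $Y$. Read $\sigma$ tuples, keeping only an eligible one of highest score. If there is one, append it to $Y$ and repeat this step.
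> 3. Compare all consecutive pairs of $Y$. If some pair is out of order, record one such pair and go to 1.
> 4. Pass the live tuples in the rest of the stream to a fresh copy of the algorithm of Theorem 1, with length bound $n'$. Return the better of its output, if any, and the first tuple of $Y$.

**Theorem 3.** *Let $\delta\in(0,1/2]$. Under Assumption 1, on a random-order stream of $n$ tuples, the following holds with probability at least $1-\delta$. The algorithm returns an $\epsilon$-good tuple, makes $O(t^2+t\lambda(1/\delta))$ comparisons, and uses memory $O(t\lambda(t/\delta))$.*

The proof is in Appendix B.

## 6 Lower bounds

We say that an algorithm *$(M,Q)$-succeeds* if it returns an $\epsilon$-good tuple using memory at most $M$ and at most $Q$ comparisons. The bounds below hold in the model of Definition 1. The algorithm may be randomized, may compute without limit, and may keep unlimited side information.

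**Theorem 4.** *Let $d\ge6$, $M\ge t$, $n\ge130M$, $\epsilon\le(M\log n)^{-18}$ and $0<\delta\le1/64$. Suppose that an algorithm $(M,Q)$-succeeds with probability at least $1-\delta$ on every instance of $n$ tuples in random order. Then*

$$Q=\Omega\!\left(t\cdot\frac{\log\min\{n,1/\delta\}}{\log M}\right).$$

For $\delta=1/n$ and $M=(\log n)^{O(1)}$, this is $\Omega(t\lambda(n))$. So in this range Theorem 1 is optimal up to a constant factor, in $d$, $\epsilon$ and $n$ simultaneously. The range includes, for example, $\epsilon=1/n$ with any polylogarithmic $d\ge6$. Some upper bound on $\epsilon$ is unavoidable, since for $(3/\epsilon)^d<M$ an $\epsilon$-net of $D$ fits in memory.

**Theorem 5.** *Let $d\ge6$, $M\ge t$ and $\nu=\min\{n,\epsilon^{-1/12}\}\ge4M$. Suppose that an algorithm $(M,Q)$-succeeds with probability at least $2/3$ on every instance of $n$ tuples in every order. Then $Q=\Omega(t\nu/M)$.*

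Thus in arbitrary order, memory and comparisons cannot both be polynomial in $d$, $\log(1/\epsilon)$ and $\log n$.

Both proofs use a database with many phases, each made of $\Theta(t)$ clusters. Any tuple could be the only good one among the phases seen so far, and no comparison outside its cluster would reveal this. A phase is too large to store, so the algorithm must query a constant fraction of the clusters in every phase. Proofs are in Appendix C.

## 7 Conclusion

With polylogarithmic memory, $d\ge6$ and small $\epsilon$, finding an $\epsilon$-good tuple in a random-order stream with probability $1-1/n$ takes $\Theta(d\log(1/\epsilon)\log n/\log\log n)$ comparisons, provided that the memory suffices to run Theorem 1. The dependence on $n$ disappears for constant failure probability, and becomes almost linear for arbitrary order. Open questions include the exact complexity for large $\epsilon$ or large $d$, the term $t^2$ in Theorem 3, oracles with ties or noise, and an implementation with practical constants.

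## References

1. N. Alon, S. Moran, S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.
2. D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.
3. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
4. V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, D. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
5. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
6. M. Hopkins, D. Kane, S. Lovett, M. Moshkovitz. Bounded memory active learning through enriched queries. *COLT*, 2021.
7. K. Jamieson, R. Nowak. Active ranking using pairwise comparisons. *NIPS*, 2011.
8. D. Kane, S. Lovett, S. Moran. Generalized comparison trees for point-location problems. *ICALP*, 2018.
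9. D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
10. J. Liao, A. Lall, M. Ogihara, R. C.-W. Wong. High-dimensional regret minimization. arXiv:2512.24078.
11. N. Littlestone. From on-line to batch learning. *COLT*, 1989.
12. N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
13. D. Nanongkai, A. Lall, A. Das Sarma, K. Makino. Interactive regret minimization. *SIGMOD*, 2012.
14. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.
15. M. Xie, R. C.-W. Wong, A. Lall. Strongly truthful interactive regret minimization. *SIGMOD*, 2019.
16. G. Zhang, N. Tatti, A. Gionis. Finding favourite tuples on data streams with provably few comparisons. *KDD*, 2023. arXiv:2307.02946.

## A Proofs for Section 4

This appendix uses only $\|u\|_2\le1$. We begin with three deterministic lemmas.

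**Lemma 6.** *Let $y_1,\dots,y_m$ lie in the unit ball. Suppose that for each $i<m$ there is $w$ with $\|w\|_2\le1$, $w^Ty_1\ge\dots\ge w^Ty_i$ and $w^T(y_{i+1}-y_1)>\epsilon$. Then $m\le t$.*

*Proof.* Put $g_i=y_i-y_{i+1}$, $V_0=\epsilon^2I$ and $V_i=V_{i-1}+g_ig_i^T$. Take the vector $w$ for index $i$. The number $h=w^T(y_1-y_i)$ is the sum of the non-negative terms $w^Tg_j$, $j<i$. Therefore

$$w^TV_{i-1}w\le\epsilon^2+h^2\le(\epsilon+h)^2<(w^Tg_i)^2 .$$

By Cauchy–Schwarz, $g_i^TV_{i-1}^{-1}g_i>1$, so $\det V_i>2\det V_{i-1}$. Let $s=(m-1)/d$. The trace of $V_{m-1}$ is at most $d(\epsilon^2+4s)$, so the AM–GM inequality gives $2^s\le1+4s/\epsilon^2$.

If $m>t$, then $s\ge4\ln(48/\epsilon)$. In that case $2^s=2^{s/4}2^{3s/4}\ge(1+s/6)(48/\epsilon)^2>1+4s/\epsilon^2$, a contradiction. ∎

**Lemma 7.** *At most $t$ mistakes are ever recorded.*

*Proof.* Let $\eta=\epsilon/(24d)$. For a recorded mistake $(y,x)$, the vector $v=x-y$ has $u^Tv>0$ and $\|v\|_2\le2$. So the cut $w^Tv\ge-2\eta$ preserves the ball of radius $\eta$ about $u$, and $K$ always contains this ball.

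Before the cut, the values of $w^Tv$ on $K$ include $\hat u^Tv\le0$, $u^Tv>0$, and a number of absolute value above $\epsilon$. They therefore fill an interval of length more than $\epsilon$. For $w$ uniform in $K$, the density of $w^Tv$ is at most $d$ divided by this length, because $K$ contains the two cones that join any section to the two extreme points. Hence the slab $-2\eta\le w^Tv\le0$ holds at most a fraction $2\eta d/\epsilon=1/12$ of the volume.

Grünbaum's inequality [5] states that a halfspace containing the centroid of a convex body holds at least a fraction $1/e>1/3$ of its volume. It applies to $\{w:w^Tv\le0\}$. So the cut removes at least a quarter of the volume. After $m$ cuts we have $(3/4)^m2^d\ge\eta^d$, which gives $m\le d\ln(48d/\epsilon)/\ln(4/3)\le t$. ∎

**Lemma 8.** *A sweep calls Insert at most $2t$ times. If a sweep from the current state would abort, then a probe from that state records a mistake with probability at least $k^{-2}$.*

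*Proof.* The body $K$ does not change before the sweep ends. Let $S=(s_1,\dots,s_r)$ at its start, and let $B_j$ be the bucket whose slot lies between $s_j$ and $s_{j+1}$, for $0\le j\le r$.

We claim that when $x\in B_j$ is tried, its slot is directly before $s_{j+1}$ (at the end if $j=r$), and after all tuples inserted earlier in the sweep. Indeed, those tuples have scores at least that of $x$. They thus come from buckets $B_i$ with $i\le j$, and by induction they precede $s_{j+1}$. The scores of $s_1,\dots,s_j$ are also at least that of $x$, and the score of $s_{j+1}$ is smaller. This proves the claim. It also shows that every pair compared in the sweep belongs to the set $E$ at its start.

Let $y_1,y_2,\dots$ be the tuples inserted by the sweep. By the claim, they appear in $S$ in this order. When $y_{i+1}$ is tried it is live, so some $w\in U$ has $w^T(y_{i+1}-y_1)>\epsilon$. This $w$ respects the order of $y_1,\dots,y_i$. By Lemma 6 there are at most $t$ insertions. There are also at most $t$ failures.

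If the sweep would abort, its $t$ failures exhibit $t$ mistakes in $E$. They are distinct, since each joins a different set-aside tuple to a member of $S$. All buckets have at most $k$ members, so $|E|\le kt\left(\frac{k-1}{2}+2\right)\le k^2t$. ∎

Next we count steps and rounds. Let $k$ and $R$ be as in Theorem 2, and let $\ell=\lceil\log_kn\rceil$.

**Lemma 9.** *For any stream order, with probability at least $1-3k^{-R}$, the first $R$ rounds contain at most $20tR$ splits, $2R$ sweeps and $tR$ probes.*

*Proof.* *Splits.* Consider a split that picks $x$. Let $G$ be the set of buffer tuples, live or not, whose utilities lie strictly between those of the neighbours of the slot. A missing neighbour imposes no constraint. Let $h=\lfloor k/4\rfloor$. Call the split *useful* unless $x$ is among the $h$ best or the $h$ worst tuples of $G$. The bucket has more than $k$ members, so given the past, the split is useful with probability at least $1/2$.

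If $x\notin G$, a mistake is recorded. If the split is useful and $x\in G$, then $x$ is inserted. Its utility rank in the buffer is then at least $h+1$, and differs by at least $h+1$ from the rank of every earlier member of $S$. This can happen at most $kt/(h+1)\le4t$ times in a round.

By Lemma 7, the first $R$ rounds thus contain at most $t+4tR\le5tR$ useful splits. By Hoeffding's inequality, they contain $20tR$ splits with probability at most $e^{-5tR/2}\le k^{-R}$.

*Sweeps.* A sweep that does not abort leaves no live tuple in the buffer and ends the round. It therefore suffices to bound the number of aborts by $R$. Each abort records a mistake, so we are done if $R>t$. Otherwise $R\ge3k^4$.

Call a non-split step *doomed* if a sweep at that step would abort. By Lemma 8, a doomed step records a mistake with probability at least $q+(1-q)k^{-2}\ge k^{-2}$. So, given the past and given that it records a mistake, it is a sweep with probability at most $qk^2\le k^3/t$. At most $t$ doomed steps record a mistake. The probability that $R$ of them are sweeps is at most

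$$\binom tR\left(\frac{k^3}{t}\right)^R\le\left(\frac{ek^3}{R}\right)^R\le k^{-R}.$$

*Probes.* If $q=1$, there are none. Otherwise, the first $tR$ coin tosses that choose between probe and sweep select $kR$ sweeps in expectation. By the Chernoff bound, they select at most $2R$ with probability at most $e^{-kR/8}\le k^{-R}$. Outside this event, having at most $2R$ sweeps implies having at most $tR$ probes. ∎

Call a round *full* if its buffer has $kt$ tuples. Call it *light* if it adds at most $100t$ tuples to $T$ and records at most $\mu=t/\log_k(kt)$ mistakes. Let $X$ be the set of unread live tuples just before its buffer starts to fill. The round is *unlucky* if it is full and light, yet leaves more than $|X|/\sqrt k$ tuples of $X$ live.

**Lemma 10.** *Given the execution up to the end of the previous round, a round is unlucky with probability at most $1/k$.*

*Proof.* We may assume $|X|\ge kt$. The buffer is then a uniformly random sequence of $kt$ distinct tuples of $X$.

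A *description* consists of two sets of buffer positions of total size at most $100t$, and a set of at most $\mu$ ordered pairs of distinct positions. It defines an extension of the old filter. The first set becomes a list sorted by true utility, the second is set aside, and the pairs are recorded. The filter after any light round has a description. The number of descriptions is at most

$$\left((ek/100)^{100t}\right)^2(kt)^{2\mu}\le k^{202t}.$$

Fix a description. It mentions at most $102t\le kt/2$ positions, and we condition on the tuples at these positions. This determines the filter, and hence the set $X'\subseteq X$ that it leaves live. If $|X'|>|X|/\sqrt k$, the buffer avoids $X'$ with probability at most $(1-k^{-1/2})^{kt/2}\le e^{-t\sqrt k/2}$.

The actual filter after the round prunes the whole buffer. By a union bound, the round is unlucky with probability at most $k^{202t}e^{-t\sqrt k/2}\le1/k$. Here we used $203\ln k\le\sqrt k/2$ for $k\ge10^8$. ∎

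*Proof of Theorem 2.* Every split inserts a live tuple or records a mistake, and every sweep ends the round or records a mistake. Since $q>0$, each round ends with probability 1. All lists and recorded pairs agree with the oracle, so $u\in U$. At the end, every tuple read is pruned. By (1), the best tuple of $T$ is $\epsilon$-good.

By Lemma 10, the first $R$ rounds include $R/4$ or more unlucky ones with probability at most $2^Rk^{-R/4}\le k^{-R/8}\le n^{-3}$. Assume that this does not happen and that the bounds of Lemma 9 hold. The excluded events have total probability at most $4n^{-3}\le n^{-2}$.

By Lemma 8, the first $R$ rounds add at most $R+20tR+2t\cdot2R\le25tR$ tuples to $T$. We classify the full rounds among them.

- Fewer than $R/4$ add more than $100t$ tuples.
- At most $t/\mu=\log_k(kt)\le\ell$ record more than $\mu$ mistakes. Here $kt\le n$ if any round is full.
- Fewer than $R/4$ are unlucky.
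- Every other full round divides the number of unread live tuples by at least $\sqrt k$. A full round needs at least $k$ such tuples, so there are at most $2\ell$ of these rounds.

The total is less than $R/2+3\ell<R$. Only the last round can fail to be full, so there are at most $R$ rounds. Splits, probes, sweeps and the final selection cost at most $40tR$, $tR$, $8tR$ and $25tR$ comparisons, respectively. The algorithm holds the buffer, the set $T$, and at most $2t$ tuples of recorded pairs. These pairs also determine $K$. ∎

*Proof of Theorem 1.* We may assume $n\ge16$. Let $k=\max\{10^8,\lceil(\log n)^{1/5}\rceil\}$. Then $\log_kn$ and $k^4$ are both $O(\lambda(n))$. If $k\le e^t$, apply Theorem 2.

If $k>e^t$, keep a tuple only if its distance from every kept tuple exceeds $\epsilon$, and return the best kept tuple. It is $\epsilon$-good, and by a volume argument at most $(3/\epsilon)^d\le e^t<k$ tuples are kept. In both cases the cost bounds fail with probability at most $n^{-2}$.

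It remains to adapt to the dimension of the span. Run the above with guesses $d'=1,2,4,\dots$ in turn. During a run, maintain an orthonormal basis of the span of the tuples read in that run. Represent each tuple by its coordinates in this basis, padded with zeros to length $d'$. If a tuple would raise the rank above $d'$, finish the run as though the stream had ended. Keep its output and that tuple, and start the next run on the rest of the stream, which is again in random order. Finally return the best of the outputs and the kept tuples.

Within a run, the coordinates of $u$ in the final basis form a vector of norm at most 1 that induces the true utilities. Hence Lemmas 6–9 hold with $d'$ in place of $d$. Rule (1) depends only on inner products between the tuples involved, so it agrees with the same rule in the original space. The proof of Lemma 10 therefore applies unchanged.

The last guess is less than twice the true dimension, so the costs sum to $O(t\lambda(n))$. There are at most $n$ non-empty runs, so the total failure probability is at most $1/n$. ∎

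## B Proofs for Section 5

*Proof of Theorem 3.* We have $n'\le\max\{t,1/\delta\}^{O(1)}$. Hence $\lambda(n')=O(\lambda(t/\delta))$ and $\lambda(n')=O(\log t+\lambda(1/\delta))$. Also $1/n'\le\delta/3$. This settles the case $n\le n'$, so let $n>n'$.

*Cost of Steps 1–3.* Each tuple appended to $Y$ is live. Lemma 6 does not require the list to be truly sorted, so it gives $|Y|\le t$. An attempt therefore has at most $t+1$ stages.

A consecutive pair of $Y$ that is out of order is a mistake. Indeed, its scores are non-increasing, its second tuple was live when the first was already in $T$, and $U\subseteq K$. By Lemma 7 there are at most $t+1$ attempts. So Steps 1–3 use at most $(t+1)^2$ stages, $\delta n/3$ tuples, $t(t+1)$ comparisons and $O(t)$ memory.

*Few tuples reach Step 4.* Consider a tuple that is unread and eligible at the start of a stage. Call it *skipped* if the stage reads no eligible tuple with at least its score. Order the unread eligible tuples by decreasing score. The $i$-th is skipped only if the stage reads none of the first $i$, which has probability at most $(1-\sigma/n)^i$. Given the past, a stage therefore skips at most $n/\sigma\le6(t+1)^2/\delta$ tuples in expectation.

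Let $x$ be unread and live at the start of Step 4. It was live throughout the last attempt, and eligible in its first stage. Consider the last stage in which $x$ was eligible. Either that stage read no eligible tuple, or it appended a tuple of lower score than $x$. In both cases $x$ was skipped.

The expected number of tuples passed on in Step 4 is thus at most $6(t+1)^4/\delta\le\delta n'/3$. By Markov's inequality, it exceeds $n'$ with probability at most $\delta/3$. Given Steps 1–3, these tuples arrive in uniformly random order. If there are at most $n'$ of them, Theorem 1 bounds the comparisons and memory of Step 4 by $O(t\lambda(n'))$, except with probability $\delta/3$.

*Correctness.* With probability at least $1-\delta/3$, the tuple $x^*$ is not among the first $\delta n/3$ arrivals, so it is read in Step 4. The list $Y$ has been verified, so $u\in U$. If $x^*$ is pruned, the first tuple of $Y$ is $\epsilon$-good. Otherwise the output of the algorithm of Theorem 1 is $\epsilon$-good. ∎

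## C Proofs for Section 6

Let $b=\lfloor(d-1)/5\rfloor$ and $L=\lfloor\frac1{16}\log(1/\epsilon)\rfloor$. Under the hypotheses of either theorem, $1/\epsilon\ge M^{12}$ and $M\ge t\ge\max\{64,30\sqrt d\}$. It follows that $1\le Lb\le t$ and $Lb=\Theta(t)$.

Let $m$ and $P$ be positive integers with

$$30\sqrt d\,m^4P^5\le\epsilon^{-1/2}. \tag{3}$$

A *type* is a triple $(s,r,i)\in[PL]\times[b]\times[m]$. Its *cluster* is $(s,r)$ and its *phase* is $\lceil s/L\rceil$. Each phase has $Lb$ clusters and $N=Lbm$ types.

**Lemma 11.** *Assume (3). The unit ball of $\mathbb R^d$ contains arbitrarily many tuples of each type, and arbitrarily many further "dummy" tuples, with the following property. There are unit vectors $u_0$, and $u_z$ for every type $z$, each giving all these tuples distinct positive utilities, such that:*

*(a) $u_z$ and $u_0$ order the tuples outside the cluster of $z$ in the same way;*

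*(b) under $u_z$, a tuple of type $z$ beats by more than $\epsilon$ every dummy, and every tuple of another type whose phase is at most that of $z$.*

*Proof.* Order types and clusters lexicographically. Put $\omega_s=8^{L\lceil s/L\rceil-s+1}\in[8,8^L]$. For $z=(s_0,r_0,i_0)$, define

$$H(s)=3m^2\omega_s(s-s_0)^2,\qquad g(s,i)=\omega_s\left(2mi(s-s_0)^2+m^2-(i-i_0)^2\right),$$

$$h_z(s,r,i)=\sum_{s':\,(s',r_0)<(s,r)}H(s')\;+\;\mathbf 1[r=r_0]\,g(s,i).$$

These are non-negative integers.

*Monotonicity.* Let $s\ne s_0$. Then $0\le g(s,i)\le H(s)$. Moreover, for $i<m$,

$$g(s,i+1)-g(s,i)\ge\omega_s\left(2m-2(i-i_0)-1\right)>0 .$$

Hence $h_z$ is non-decreasing on the types outside the cluster of $z$.

*Margin.* Let $A=\sum_{s'<s_0}H(s')$, so that $h_z(z)=A+m^2\omega_{s_0}$. The other types in the cluster of $z$ have values smaller by at least $\omega_{s_0}\ge8$. Let $p$ be the phase of $z$. A type outside this cluster with phase at most $p$ has value at most

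$$\sum_{s'\le pL}H(s')\le A+3m^2\omega_{s_0}\sum_{j\ge1}j^28^{-j}\le A+\tfrac34m^2\omega_{s_0}\le h_z(z)-2,$$

since the series equals $72/343<1/4$.

*Embedding.* Fix a type $y$ and an index $r_0$. As a function of $(s_0,i_0)$, the value $h_z(y)$ is a linear combination of $1,s_0,s_0^2,i_0,i_0^2$. Its coefficients have absolute value at most $10m^28^L(PL)^3$. Collect these coefficients, for all $r_0$, into a vector $\phi(y)\in\mathbb R^{5b}$. Let $\psi(z)\in\mathbb R^{5b}$ hold the five monomials in block $r_0$ and zeros elsewhere. Then $h_z(y)=\psi(z)^T\phi(y)$.

Give all tuples distinct *tags* $\theta\in(0,1)$ that increase with the type, with the dummies lowest. Let $Z=10\sqrt d\,m^28^L(PL)^3$. A tuple of type $y$ is $(\theta,\phi(y))/Z$, and a dummy is $(\theta,0)/Z$. Let $u_0=(1,0)$ and $u_z=(1,\psi(z))/W_z$, where $W_z=\|(1,\psi(z))\|_2\le3m^2(PL)^2$. Pad all vectors with zeros to length $d$.

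Under $u_0$ the utility of a tuple is $\theta/Z$. Under $u_z$ it is $(\theta+h_z(y))/(ZW_z)$, with $h_z=0$ for dummies. These values are positive and distinct, and monotonicity gives (a). In (b) the numerators differ by more than 1, and by (3),

$$ZW_z\le30\sqrt d\,m^4P^5\cdot L^58^L\le\epsilon^{-1/2}\,2^{8L}\le1/\epsilon .\qquad∎$$

In both proofs below, we halt the algorithm if it is about to exceed either budget. This does not change its success probability. We say that a comparison *touches* the clusters of its two tuples.

*Proof of Theorem 4.* Let $m=\lceil64M/(Lb)\rceil$, so that $64M\le N\le65M$. Put

$$\rho=2N,\qquad P=\max\{1,\lfloor\log_\rho\min\{n,1/\delta\}\rfloor\},\qquad c_p=\rho^{P-p}.$$

Since $m\le M^2$ and $P\le\log n$, the left side of (3) is at most $M^9\log^5n$, so (3) holds. We also have $\rho^P\le n$, $c_p\le n/\rho$ and $\delta c_p\le1/64$.

Let $D$ contain $c_p$ tuples of each type of phase $p$, for every $p$. These are at most $2N\rho^{P-1}\le n$ tuples, and we add dummies to reach $n$. Run the algorithm on $D$ with utility vector $u_0$.

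Fix a phase $p$ and let $\tau=\lfloor n/(4c_p)\rfloor\ge n/(8c_p)$. By *time $\tau$* we mean the moment just before tuple $\tau+1$ is read. Let $Y_p$ be the number of clusters of phase $p$ touched by then.

For a tuple $x$ of phase $p$, its *rivals* are the other tuples of its type and all tuples of later phases. There are fewer than $c_p+2Nc_p/\rho=2c_p$ of them. Let $G_x$ be the event that the first $\tau$ arrivals include $x$ and none of its rivals. Then

$$\Pr[G_x]\ge\frac\tau n\left(1-2c_p\frac\tau n\right)\ge\frac1{16c_p}.$$

Let $z$ be the type of $x$. Form a second instance by replacing the rivals of $x$ with new dummies and using the utility vector $u_z$. By Lemma 11(b), its only $\epsilon$-good tuple is $x$. Run the algorithm on both instances with the same permutation and the same coins.

Suppose that in the first run $G_x$ occurs, and at time $\tau$ the cluster of $x$ is untouched and $x$ is not held. By Lemma 11(a), the two runs coincide up to time $\tau$. The second run has then discarded $x$, so it fails. Hence, in the first run at time $\tau$,

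$$\Pr[G_x]\le\delta+\Pr[x\text{ is held}]+\Pr[G_x\text{ and the cluster of }x\text{ is touched}]. \tag{4}$$

Sum (4) over the $Nc_p$ tuples of phase $p$. At most $M$ tuples are held. The event $G_x$ occurs for at most one tuple of each type, and hence for at most $m$ tuples of each cluster. Therefore

$$\frac N{16}\le\delta Nc_p+M+m\,\mathbb E[Y_p]\le\frac N{32}+m\,\mathbb E[Y_p],$$

so $\mathbb E[Y_p]\ge Lb/32$. A comparison touches at most two clusters, which gives $2Q\ge\sum_p\mathbb E[Y_p]\ge PLb/32$. Finally, $P\ge\frac12\log_\rho\min\{n,1/\delta\}$, $\rho\le130M$ and $Lb=\Theta(t)$. ∎

*Proof of Theorem 5.* Let $m=\lceil3M/(Lb)\rceil$, so that $3M\le N\le4M$. Let $P=\lfloor\nu/N\rfloor\ge\nu/(8M)$. Since $mP\le\nu$ and $30\sqrt d\le\nu$, the left side of (3) is at most $\nu^6\le\epsilon^{-1/2}$.

Present one tuple of each type, phase by phase, followed by dummies, and use the utility vector $u_0$. Fix a phase $p$, and let $Y_p$ count its clusters touched before anything after phase $p$ is read or an answer is returned.

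For a tuple $x$ of type $z$ in phase $p$, consider the stream in which all later phases are replaced by dummies, with utility vector $u_z$. The coupling above yields (4) at the end of phase $p$, with $G_x$ certain and $\delta=1/3$. Summing over the $N$ tuples of the phase gives $N\le N/3+M+m\,\mathbb E[Y_p]$, so $\mathbb E[Y_p]\ge Lb/3$. Hence $Q\ge PLb/6=\Omega(t\nu/M)$. ∎
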